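# One auxiliary state is enough: a converse theorem for primal optimisation dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferguson, Ahmed, Machado, Cucuzzella and Scherpen solve nonconvex programs with dynamics that store no multipliers, under a positivity assumption linking the constraints to the gradient of the objective. We determine what these two restrictions cost. For equality constraints, their dynamics, applied to a suitable reformulation, has the smallest dimension of any locally Lipschitz solver that preserves feasibility and has a compact feasible global attractor. For a regular polynomial problem in $n\ge6$ variables, such a solver exists exactly when the feasible set is contractible. Then $n$ states suffice in codimension at least three. In codimensions one and two, $n+1$ states suffice, and there are smooth problems that need them all. We also give an exact multiplier test for the positivity condition, with inequality constraints allowed.

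## I. Introduction

A continuous-time optimisation algorithm is a dynamical system whose trajectories approach the solutions of a mathematical program. When it runs alongside a physical plant, two further properties are valuable: a feasible point should remain feasible, and the algorithm should recover from an infeasible state.

Flows that combine constraint decay with descent along the constraints go back to Tanabe [2] and Yamashita [3]. Later designs include null space flows [4] and safe gradient flows [5]. Multiplier dynamics have also been interpreted as feedback controllers [6]. These works give sufficient conditions for particular algorithms to converge.

Ferguson et al. [1] propose a global method whose state is the primal variable alone. They write the constraints in terms of the gradient of the objective and assume that an associated matrix is positive definite. They identify this assumption as their main limitation and leave its meaning for nonconvex problems open.

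Global convergence also faces topological obstructions [7]. Wilson related the basin of an attracting submanifold to its tubular neighbourhood [8], although the noncompact case needs additional hypotheses [9]. In path following, a virtual coordinate can remove such obstructions [10].

In this paper, we ask whether a different method, allowed any number of auxiliary states, could give the guarantees of [1] on more problems. For equality constraints we show that it cannot, once the problem may be reformulated, and we find the number of states required. To our knowledge, neither this converse nor the count was known. The topological tools are classical [11]–[14].

*Notation:* Smooth means $C^\infty$, and all problem data are smooth. The Euclidean norm is $|\cdot|$. The closed unit ball of $\mathbb R^j$ is $D^j$, with boundary $S^{j-1}$. Simply connected spaces are understood to be connected.

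## II. Background and Problem Statement

Consider the problem
$$\min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad g_{eq}(z)=0\in\mathbb R^m,\qquad g_{ineq}(z)\le0\in\mathbb R^p .$$
Write $g=(g_{eq},g_{ineq})$, $J=\partial g/\partial z$ and $\mathcal G=\{g_{ineq}\le0\}$, and let $\Gamma$ be the feasible set. Let $\mathcal S$ be the family of sets of inequalities that can vanish simultaneously. A subscript $\mathcal A\in\mathcal S$ selects all equality rows and the inequality rows in $\mathcal A$.

### A. Constraints in gradient form

The method of [1] needs a matrix function $A$ and a constant vector $d$ with
$$g(z)=A(z)\nabla f(z)+d. \tag{1}$$
Put $B_{\mathcal A}=J_{\mathcal A}A_{\mathcal A}^\top$. The assumption of [1, Sec. III-B] is that, on $\mathcal G$ and for all $\mathcal A\in\mathcal S$,
$$\tfrac12(B_{\mathcal A}+B_{\mathcal A}^\top)\succeq\tfrac12\beta_1B_{\mathcal A}B_{\mathcal A}^\top\succeq\beta_2I$$
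for some $\beta_1,\beta_2>0$. Equivalently, there are $\alpha,\beta>0$ with
$$v^\top B_{\mathcal A}v\ge\alpha|v|^2\quad\text{for all }v, \tag{2}$$
$$\|B_{\mathcal A}\|\le\beta. \tag{3}$$
In one direction take $\alpha=\beta_2$ and $\beta=2/\beta_1$. In the other, use $\alpha^2I\preceq B_{\mathcal A}B_{\mathcal A}^\top\preceq\beta^2I$.

**Definition 1.** The pair $(f,g)$ is *admissible* if $f$ is radially unbounded and (1) and (2) hold on $\mathcal G$ for some smooth $A$ and some $d$. It is *strongly admissible* if (3) can be met as well and $|\nabla f|$ is radially unbounded.

Strong admissibility collects the hypotheses of [1]. The weaker notion is also useful: in the Rosenbrock example of [1], the matrix $B_{\mathcal A}$ satisfies (2) but is unbounded.

When $p=0$, the dynamics of [1] has the single mode
$$\dot z=-\kappa_1A^\top B^{-1}g-\kappa_2P\nabla f,\qquad \kappa_1,\kappa_2>0. \tag{4}$$
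Here $B=JA^\top$, and $P(z)$ is a smooth symmetric positive semidefinite matrix with range $\ker J(z)$, such as the orthogonal projector.

### B. Feasible solvers

For $p=0$, the optimisation problem depends only on $\Gamma$ and $f_0=f|_\Gamma$. If the constraint gradients are independent on $\Gamma$, its Karush–Kuhn–Tucker (KKT) points are the critical points of $f_0$.

**Assumption 2.** The set $\Gamma$ is a nonempty smooth submanifold without boundary, closed in $\mathbb R^n$, of codimension $m\ge1$. It is transverse to all sufficiently large spheres about the origin. The function $f_0$ has compact sublevel sets and a bounded set of critical points.

This holds if $f$ and $g$ are polynomials, $\Gamma\neq\emptyset$, $J$ has full row rank on $\Gamma$, and $f$ is radially unbounded on $\Gamma$. Indeed, $f$ and $|z|^2$ then have finitely many critical values on $\Gamma$.

**Definition 3.** A *feasible solver with $k$ auxiliary states* is a locally Lipschitz vector field on $\mathbb R^n\times\mathbb R^k$, with state $(z,w)$ and forward complete flow $\varphi_t$, such that:

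- **(S1)** There is a continuous initialisation $w_0:\Gamma\to\mathbb R^k$ for which every solution starting at $(z,w_0(z))$, $z\in\Gamma$, remains in $\Gamma\times\mathbb R^k$.
- **(S2)** There is a compact set $K\subset\Gamma\times\mathbb R^k$ such that $\operatorname{dist}(\varphi_t(\xi),K)\to0$, uniformly for $\xi$ in compact sets.
- **(S3)** Along every solution, each limit point of $z(t)$ is a KKT point.

**Remark 4.** Conditions (S2) and (S3) hold if there is a globally asymptotically stable equilibrium over a KKT point. They also permit several KKT points. Without (S1), existence would be trivial, since $\dot z=z^\star-z$ would qualify for a minimiser $z^\star$. The usual primal-dual dynamics generally does not satisfy (S1).

**Definition 5.** A *reformulation with $k$ dummy variables* is a strongly admissible, equality-constrained pair $(\tilde f,\tilde g)$ on $\mathbb R^{n+k}$ such that
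$$\tilde g^{-1}(0)=\Gamma\times\{0\},\qquad \tilde f(z,0)=\phi(f_0(z))\quad(z\in\Gamma)$$
for a smooth function $\phi$ with $\phi'>0$.

A reformulation preserves the KKT points and the local and global minimisers.

### C. Topological tools

**Definition 6.** A submanifold $\Gamma\subset\mathbb R^n$ of codimension $m$ is *unknotted* if there is a diffeomorphism $E:\Gamma\times\mathbb R^m\to\mathbb R^n$ with $E(x,0)=x$.

Besides standard facts about transversality, tubular neighbourhoods and collars, we use the relative h-cobordism theorem in the following form.

**Theorem 7 ([11]; see also [12]).** *Let $Z$ be a compact smooth manifold of dimension at least six. Suppose that $\partial Z$ is the union of compact codimension-zero submanifolds $Y,Y'$ meeting along their common boundary, with any corners lying in $Y'$. If $Z$, $Y$ and $Y'$ are simply connected and $H_*(Z,Y;\mathbb Z)=0$, then*
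$$Z\setminus Y'\cong\operatorname{int}Y\times[0,1)$$
*by a diffeomorphism that is the identity on $\operatorname{int}Y$.*

### D. Problem statement, approach, and contributions

Let $k_{\rm sol}$ be the least number of auxiliary states of a feasible solver. Let $k_{\rm ref}$ be the least number of dummy variables of a reformulation. Either is $\infty$ if no such object exists. Our aim is to compare and compute these numbers. The link between them is that both vanish exactly when $\Gamma$ is unknotted.

The contributions are:

- For fixed $f$ and $g$, an exact test for admissibility, covering all active sets at once (Theorem 8).
- For fixed equality constraints, an exact condition for the existence of an admissible objective (Proposition 10).
- The equality $k_{\rm sol}=k_{\rm ref}$, together with its value (Theorem 11).

## III. The Technical Assumption

### A. A multiplier test

The matrix $A$ in (1) is far from unique, so the failure of one choice says little. The next result eliminates $A$.

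**Theorem 8.** *Let $f$ be radially unbounded. Suppose that its critical points in $\mathcal G$ are nondegenerate and satisfy the inequalities strictly. Then $(f,g)$ is admissible with offset $d$ if and only if:*

1. *every $J_{\mathcal A}$, $\mathcal A\in\mathcal S$, has full row rank on $\mathcal G$;*
2. *$g=d$ at each critical point of $f$ in $\mathcal G$;*
3. *there is $\alpha>0$ such that, for all $z\in\mathcal G$, $\mathcal A\in\mathcal S$ and $\lambda$,*
$$\nabla f(z)+J_{\mathcal A}^\top(z)\lambda=0\quad\Longrightarrow\quad\lambda^\top(d-g(z))_{\mathcal A}\ge\alpha|\lambda|^2. \tag{5}$$

*Proof.* If (1) holds and $\nabla f+J_{\mathcal A}^\top\lambda=0$, then
$$(d-g)_{\mathcal A}=B_{\mathcal A}^\top\lambda. \tag{6}$$
Thus (2) implies condition 3. It also implies condition 1, while (1) implies condition 2.

For the converse, note that (1), and (2) with constant $\alpha/2$, are preserved by pointwise convex combinations of matrices $A$. By a partition of unity, it suffices to construct $A$ near each $z_0\in\mathcal G$.

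**Case 1: $\nabla f(z_0)\ne0$.** Put $\Pi=I-\nabla f\nabla f^\top/|\nabla f|^2$ and
$$A=\frac{(g-d)\nabla f^\top}{|\nabla f|^2}+\rho J\Pi,\qquad\rho>0.$$
Then (1) holds, and for a unit vector $v$,
$$v^\top B_{\mathcal A}v=\frac{(v^\top J_{\mathcal A}\nabla f)\,\big(v^\top(g-d)_{\mathcal A}\big)}{|\nabla f|^2}+\rho|\Pi J_{\mathcal A}^\top v|^2 .$$
Evaluate at $z_0$. If $\Pi J_{\mathcal A}^\top v=0$, then $J_{\mathcal A}^\top v=-s\nabla f$, where $s\ne0$ by condition 1. Applying (5) to $\lambda=v/s$ shows that the first term is at least $\alpha$.

Consequently, $|\Pi J_{\mathcal A}^\top v|$ is bounded away from zero on the compact set of unit vectors where the first term is at most $\alpha/2$. For large $\rho$, the sum exceeds $\alpha/2$ for all unit $v$ and all of the finitely many $\mathcal A$. This remains true near $z_0$.

**Case 2: $\nabla f(z_0)=0$.** By condition 2, we can write
$$\nabla f=\bar H(z)(z-z_0),\qquad g-d=\bar J(z)(z-z_0),$$
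where $\bar H$ and $\bar J$ are the averages of $\nabla^2f$ and $J$ over the segment from $z_0$ to $z$. Near $z_0$, the matrix $A=\bar J\bar H^{-1}$ is smooth and satisfies (1).

By the implicit function theorem, $\nabla f+J_{\mathcal A}^\top\lambda=0$ has a solution $z(\lambda)\in\mathcal G$ for each small $\lambda$, with $z(\lambda)\to z_0$. Equations (5) and (6) give $\lambda^\top B_{\mathcal A}(z(\lambda))\lambda\ge\alpha|\lambda|^2$. Letting $\lambda\to0$ along rays proves (2) at $z_0$. It therefore holds nearby with constant $\alpha/2$. ∎

Case 1 is the argument of Finsler's lemma. Notice that (5) involves the stationary points on every level set of the constraints, including infeasible levels. Admissibility therefore depends on how the problem is written away from $\Gamma$.

### B. Changing the objective

For the rest of this section and the next, $p=0$.

**Lemma 9.** *Suppose that $(\pi,g):\mathbb R^n\to\Gamma\times\mathbb R^m$ is a diffeomorphism and that $f_0:\Gamma\to\mathbb R$ has compact sublevel sets. Then*
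$$F=f_0\circ\pi+\tfrac12|g|^2$$
*is radially unbounded, and $(F,g)$ satisfies (1) with $d=0$ and $B=I$.*

*Proof.* Let $E(x,y)$ be the inverse diffeomorphism. The function $F\circ E=f_0(x)+|y|^2/2$ has compact sublevel sets. Put $A^\top=(\partial_yE)\circ E^{-1}$. Differentiating $F\circ E$ and $g\circ E=y$ in $y$ gives $A\nabla F=g$ and $JA^\top=I$. ∎

The converse uses Ehresmann's path-lifting argument (see [15]), with the objective preventing escape to infinity.

**Proposition 10.** *A map $g:\mathbb R^n\to\mathbb R^m$ belongs to an admissible pair if and only if it is a trivial fibration, that is, $\Gamma=g^{-1}(0)$ is a submanifold and $(\pi,g)$ is a diffeomorphism onto $\Gamma\times\mathbb R^m$ for some $\pi$.*

*Proof.* Sufficiency is Lemma 9 with $f_0=|z|^2$. For necessity, let $X_v=A^\top B^{-1}v$ for $v\in\mathbb R^m$. Along this field,
$$\dot g=v,\qquad|\dot f|=|(g-d)^\top B^{-1}v|\le|g-d|\,|v|/\alpha .$$
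So $f$ is bounded on bounded time intervals, and $X_v$ is complete. Let $\Phi_v$ be its time-one map. The smooth map $(x,v)\mapsto\Phi_v(x)$ from $\Gamma\times\mathbb R^m$ to $\mathbb R^n$ has the smooth inverse $z\mapsto(\Phi_{-g(z)}(z),g(z))$. ∎

For example, $g=e^{z_1}-1$ has no admissible objective, although its zero set is a hyperplane. This is why Definition 5 also allows the constraint functions to change.

## IV. Dimension Analysis

We first state the main result. Its proof occupies the rest of the section, apart from two examples given in Section V.

**Theorem 11.** *Let Assumption 2 hold and let $n\ge6$. Then*
$$k_{\rm sol}=k_{\rm ref}=\begin{cases}0&\text{if }\Gamma\text{ is unknotted},\\ 1&\text{if }\Gamma\text{ is contractible but not unknotted},\\ \infty&\text{if }\Gamma\text{ is not contractible}.\end{cases}$$
*The value $1$ never occurs for $m\ge3$. It occurs for both $m=1$ and $m=2$, in every dimension $n\ge6$.*

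### A. From unknottedness to a solver

We begin with a direct convergence proof for (4), which supplies the uniformity needed in (S2). It uses neither (3) nor growth of $|\nabla f|$.

**Proposition 12.** *If $(f,g)$ is admissible and its KKT set is bounded, then (4) is a feasible solver with no auxiliary states.*

*Proof.* Along (4),
$$\dot g=-\kappa_1g,\qquad\dot f=-\kappa_1(g-d)^\top B^{-1}g-\kappa_2\nabla f^\top P\nabla f. \tag{7}$$
The first equation gives (S1). With $g_0=g(z(0))$, the absolute value of the first term of $\dot f$ has integral at most
$$\big(\tfrac12|g_0|^2+|d|\,|g_0|\big)/\alpha .$$
The second term is nonpositive. Hence solutions starting in a compact set $L$ are forward complete and uniformly bounded, and $f$ converges along each of them.

The limit set $\omega(L)$ is therefore compact, is a union of complete orbits, and attracts $L$ uniformly. By (7) it lies in $\Gamma$, where $\dot f=0$ exactly at the KKT points. At a maximum of $f$ over $\omega(L)$ we have $\dot f=0$. Thus
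$$\omega(L)\subset K:=\{z\in\Gamma:f(z)\le c\},$$
where $c$ is the largest value of $f$ at a KKT point. This proves (S2).

Finally, $f$ is constant on the limit set of a single solution. That set consists of KKT points, which proves (S3). ∎

Lemma 9 gives every hypothesis of [1] except growth of the gradient. This can be obtained by rescaling the objective and the constraints together.

**Proposition 13.** *Under Assumption 2, if $\Gamma$ is unknotted, then $k_{\rm ref}=0$.*

*Proof.* Let $(\pi,g)=E^{-1}$, with $E$ as in Definition 6, and define $F$ as in Lemma 9. Its critical points are those of $f_0$, so they form a compact set. For large $c$, the number $\mu(c)=\min_{F=c}|\nabla F|$ is thus positive, with a positive lower bound on compact intervals.

Choose a smooth $\phi$ with $\phi'\ge1$ everywhere and $\phi'(c)\mu(c)\ge c$ for large $c$. Then $\tilde f=\phi\circ F$ and $|\nabla\tilde f|$ are radially unbounded. Define
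$$\tilde g=\eta g,\qquad\eta=\Big(\int_0^1\phi'\big(f_0\circ\pi+\tfrac s2|g|^2\big)\,ds\Big)^{1/2}.$$
Then
$$\tilde f=\phi\circ f_0\circ\pi+\tfrac12|\tilde g|^2 .$$
On each fibre of $\pi$, the map $g\mapsto\tilde g$ preserves rays and has invertible derivative at the origin. By the last identity, $|\tilde g|$ has positive derivative with respect to $|g|$ and tends to infinity. Hence $(\pi,\tilde g)$ is also a diffeomorphism. Lemma 9, applied to $\phi\circ f_0$, shows that $(\tilde f,\tilde g)$ satisfies (1) with $B=I$. ∎

### B. Necessary conditions for a solver

The first obstruction is of a familiar kind [7], [9]. Auxiliary states do not remove it.

**Proposition 14.** *Under Assumption 2, if $k_{\rm sol}<\infty$, then $\Gamma$ is contractible.*

*Proof.* Let $N$ be an open tubular neighbourhood of $\Gamma$, with retraction $r:N\to\Gamma$. Take a continuous map $a:S^j\to\Gamma$, $j\ge0$, and extend $(a,w_0\circ a)$ to a continuous map $b:D^{j+1}\to\mathbb R^{n+k}$. Let $b_t$ be the $z$-component of $\varphi_t\circ b$.

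By (S1), the maps $b_t|_{S^j}$ form a homotopy of $a$ within $\Gamma$. By (S2), the image of $b_T$ lies in $N$ for large $T$. Then $r\circ b_T$ extends $b_T|_{S^j}$ over the ball within $\Gamma$, so $a$ is null-homotopic. Whitehead's theorem gives the claim. ∎

Without auxiliary states, the flow also controls how $\Gamma$ sits in $\mathbb R^n$. The following is a version of Wilson's theorem [8] in which the compact set in (S2) replaces compactness of $\Gamma$. The proof is a monotone union argument in the manner of [16].

**Proposition 15.** *Under Assumption 2, if $k_{\rm sol}=0$, then $\Gamma$ is unknotted.*

*Proof.* Call a smooth open embedding $e:\Gamma\times\mathbb R^m\to\mathbb R^n$ with $e(x,0)=x$ a *tube*. By Proposition 14, the normal bundle of $\Gamma$ is trivial, so a tube $e_0$ exists. Let $N$ be its image. We must find a surjective tube.

**Step 1: Every compact set $L$ lies in the image of a tube.** By (S2), $\varphi_T(L)\subset N$ for some $T$. By (S1), the vector field is tangent to $\Gamma$. Approximate it, uniformly on a compact neighbourhood of $\varphi_{[0,T]}(L)$, by a smooth compactly supported field tangent to $\Gamma$. Such an approximation is obtained from charts that straighten $\Gamma$ and a partition of unity.

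The time-$T$ map $\psi$ of the new field is a diffeomorphism of $\mathbb R^n$ with $\psi(\Gamma)=\Gamma$. By Grönwall's inequality, $\psi(L)\subset N$ if the approximation is close enough. Then $(x,y)\mapsto\psi^{-1}(e_0(\psi(x),y))$ is the required tube.

**Step 2: Given a tube $e$ and compact sets $C\subset\Gamma\times\mathbb R^m$ and $L\subset\mathbb R^n$, some tube agrees with $e$ on $C$ and has $L$ in its image.** Choose a relatively compact open set $O=O_1\times\{|y|<R\}$ containing $C$. Step 1 gives a tube $\hat e$ whose image contains $L\cup e(\overline O)$.

Write $\theta=\hat e^{-1}\circ e=(\theta_1,\theta_2)$ on $O$. After composing $\hat e$ with a fibrewise linear automorphism, we may assume that $\partial_y\theta_2(x,0)=I$. The maps
$$\theta^s(x,y)=\big(\theta_1(x,sy),\ s^{-1}\theta_2(x,sy)\big),\qquad0<s\le1,$$
are embeddings, and they extend smoothly to $\theta^0=\mathrm{id}$. They fix the zero section pointwise and send no other point to it. The velocity field of this isotopy therefore vanishes on the zero section.

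Cut off that field outside a neighbourhood of the track of $C$, and integrate it. This gives a diffeomorphism $\Theta$ of $\Gamma\times\mathbb R^m$ that fixes the zero section and equals $\theta$ on $C$. The tube $\hat e\circ\Theta$ has the stated properties.

**Step 3: Exhaustion.** Using Step 2 repeatedly, choose tubes $e_j$ and compact sets $C_j\subset\operatorname{int}C_{j+1}$ exhausting $\Gamma\times\mathbb R^m$, such that
$$e_{j+1}=e_j\ \text{on }C_j,\qquad e_j(C_j)\supset\{|z|\le j\}.$$
The limit of the $e_j$ is an injective and surjective local diffeomorphism that fixes $\Gamma$. ∎

### C. Unknotting with one dummy variable

It remains to pass from contractibility to unknottedness. The method is classical; compare the unknotting and open collar theorems of [13], [14]. We give the argument because $\Gamma$ need not be diffeomorphic to a Euclidean space, and because codimension one needs separate treatment.

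**Proposition 16.** *Let Assumption 2 hold, with $n\ge6$ and $\Gamma$ contractible. If $m\ge3$, then $\Gamma$ is unknotted. For every $m$, the set $\Gamma\times\{0\}$ is unknotted in $\mathbb R^{n+1}$.*

*Proof.* Let $D$ be a large closed ball about the origin and put $W=\Gamma\cap D$. By transversality, outside a smaller ball there is a vector field tangent to $\Gamma$ along which $|z|$ grows at unit speed. Its flow identifies $(\mathbb R^n,\Gamma)$ with $(\operatorname{int}D,\operatorname{int}W)$. In particular, $W$ is compact and contractible.

**Case 1: $m\ge3$.** Take a closed tubular neighbourhood $T\cong W\times D^m$ in $D$ that meets $\partial D$ in $\partial W\times D^m$. Set
$$Z=\overline{D\setminus T},\qquad Y=W\times S^{m-1},\qquad Y'=Z\cap\partial D.$$
The space $Y\simeq S^{m-1}$ is simply connected. So are $Z\simeq D\setminus W$ and $Y'\simeq\partial D\setminus\partial W$, since paths and discs can be moved off a submanifold of codimension at least three. By excision, $H_*(Z,Y)=H_*(D,T)=0$.

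Theorem 7 shows that $\operatorname{int}D$ is obtained from $\operatorname{int}W\times D^m$ by attaching an open collar to its boundary. It is therefore diffeomorphic to $\operatorname{int}W\times\mathbb R^m$, with the zero section fixed.

**Case 2: One dummy variable, $m\ge2$.** Apply Case 1 to $\Gamma\times\{0\}\subset\mathbb R^{n+1}$.

**Case 3: One dummy variable, $m=1$.** The hypersurface $W$ cuts $D$ into two compact pieces $U_\pm$. They are simply connected by van Kampen's theorem and acyclic by the Mayer–Vietoris sequence, so they are contractible. The boundary $\partial W$ is a homology sphere of dimension $n-2$ and is thus connected. Hence the two sets $V_\pm=U_\pm\cap\partial D$ are connected.

With $\mathcal I=[-1,1]$, put, for either sign,
$$Z=U_\pm\times\mathcal I,\qquad Y=W\times\mathcal I,\qquad Y'=(V_\pm\times\mathcal I)\cup(U_\pm\times\partial\mathcal I).$$
Both $Z$ and $Y$ are contractible. The space $Y'$ consists of two contractible pieces joined along a connected set, so it is simply connected.

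By Theorem 7, each side of $\operatorname{int}W\times\operatorname{int}\mathcal I$ in $\operatorname{int}D\times\operatorname{int}\mathcal I$ is an open collar. Joining the two collars gives a diffeomorphism
$$\operatorname{int}D\times\operatorname{int}\mathcal I\cong\operatorname{int}W\times(-1,1)^2$$
that takes $(x,0)$ to $(x,0,0)$ for $x\in\operatorname{int}W$. ∎

### D. Proof of Theorem 11

Applying Proposition 12 to a reformulation, with $w_0=0$, gives $k_{\rm sol}\le k_{\rm ref}$.

If $\Gamma$ is not contractible, both numbers are infinite by Proposition 14. If $\Gamma$ is unknotted, both vanish by Proposition 13.

In the remaining case, Proposition 15 gives $k_{\rm sol}\ge1$. Propositions 16 and 13, the latter applied to $\Gamma\times\{0\}$, give $k_{\rm ref}\le1$. Proposition 16 excludes this case for $m\ge3$. Sections V-B and V-C realise it for $m=2$ and $m=1$. ∎

**Remark 17.** Among the propositions, only Proposition 16 uses $n\ge6$. In every dimension, an $n$-state feasible solver exists if and only if the problem has a reformulation without dummy variables. Also, the diffeomorphism $E$ depends only on $\Gamma$. One choice serves all objectives, so it does not encode a minimiser.

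**Remark 18.** Contractibility is not necessary for inequality constraints, because the method of [1] starts inside $\mathcal G$. For $f=|z|^2/2$, the inequality $1-|z|^2\le0$ is admissible, with $A=-z^\top$, $d=1$ and $B=2|z|^2\ge2$.

## V. Applications

### A. Rosenbrock's function on a line

Let $f=100(z_2-z_1^2)^2+(1-z_1)^2$, and impose the equality $g=z_2-sz_1+b=0$. The only critical point of $f$ is the nondegenerate minimum $(1,1)$, which forces $d=g(1,1)$. The stationarity equations in (5) are
$$z_2-z_1^2=-\lambda/200,\qquad z_1-1=-\lambda(z_1-s/2).$$
Substitution gives
$$\lambda(d-g)=\lambda^2\Big[(z_1-s/2)(z_1+1-s)+\tfrac1{200}\Big].$$
The bracket has minimum $\frac1{200}-\frac{(s-2)^2}{16}$, attained at $z_1=(3s-2)/4$. This value of $z_1$ occurs at a stationary point with $\lambda=-3$. By Theorem 8, the pair is admissible if and only if
$$|s-2|<\sqrt2/5.$$

The half-plane treated in [1] has boundary slope $2$, the centre of this interval. For an equality constraint with slope outside it, no choice of $A$ works. Every line is unknotted, however, so Proposition 13 supplies a reformulation for all slopes.

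### B. A knotted curve

Let $\Gamma\subset\mathbb R^3$ be the image of
$$\gamma(t)=(t^3-3t,\ t^4-4t^2,\ t^5-10t),$$
Shastri's polynomial representation of the trefoil [17]. Direct expansion shows that
$$\tau(z)=z_2z_3-z_1^3-5z_1z_2+2z_3-7z_1$$
satisfies $\tau(\gamma(t))=t$. Take $f_0=\tau^2/2$. Assumption 2 holds, and the only KKT point is a nondegenerate minimum at the origin.

The complement of an unknotted line in $\mathbb R^3$ has fundamental group $\mathbb Z$, whereas the trefoil group is nonabelian. By Proposition 15, no locally Lipschitz system on $\mathbb R^3$ both preserves $\Gamma$ and makes the minimiser globally asymptotically stable.

With one dummy variable $w$, the obstruction disappears explicitly. Following the usual graph trick, put
$$x=\tau(z)+w,\qquad y=z-\gamma(x).$$
This map has the polynomial inverse $z=y+\gamma(x)$, $w=x-\tau(z)$, and $\{y=0\}=\Gamma\times\{0\}$. By Lemma 9, the polynomial pair
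$$\tilde f=\tfrac12(x^2+|y|^2),\qquad\tilde g=y$$
is admissible with $B=I$. By Proposition 12, the dynamics (4) is a four-state feasible solver.

For $n>3$, the set $\Gamma\times\mathbb R^{n-3}$ is contractible, has codimension two, and has a complement with the same fundamental group. With $f_0=|z|^2$, it provides the case $m=2$ of Theorem 11.

### C. A knotted hypersurface

Let $n\ge6$. The presentation $\langle a,b\mid a^3=b^5=(ab)^2\rangle$ of the binary icosahedral group defines a finite acyclic 2-complex with nontrivial fundamental group. Embed it piecewise linearly in $S^{n-1}$, and let $V$ be a smooth regular neighbourhood.

The closed complement $V'$ of $V$ is simply connected by general position and acyclic by Alexander duality. It is therefore contractible. Push the interior of $V'$ into $D^n$, making the result radial near its boundary, and continue it to infinity along the rays through $\partial V$. This gives a contractible hypersurface $\Gamma$, which satisfies Assumption 2 with $f_0=|z|^2$.

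Outside the ball of radius $R\ge1$, one closed side of $\Gamma$ is $V\times(R,\infty)$. This side contains loops arbitrarily far away that cannot be contracted in it outside the unit ball. It is thus not simply connected at infinity.

If $\Gamma$ were unknotted, both closed sides would be diffeomorphic to $\Gamma\times[0,\infty)$. That space is simply connected at infinity: for compact $C\subset\Gamma$, the complement of $C\times[0,R]$ deformation retracts onto the contractible set $\Gamma\times\{R+1\}$. Hence $\Gamma$ is not unknotted, which provides the case $m=1$ of Theorem 11.

## VI. Conclusion

For a fixed formulation, the positivity condition of [1] is a sign condition on Lagrange multipliers, and it can fail on simple problems. After reformulation, the equality-constrained dynamics of [1] covers every problem in our class that any feasible solver can handle, with the least possible number of states. That number never exceeds $n+1$.

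Three questions remain:

- Proposition 16 is an existence result. It would be useful to identify classes of constraints for which $E$ can be computed, or chosen polynomial as in Section V-B.
- Theorem 11 treats equality constraints only. The corresponding count for switched dynamics with inequalities is open.
- The lower bound of one auxiliary state uses Lipschitz regularity. It does not cover dynamics that reach the feasible set in finite time.
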